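# A Computational Barrier to Faster Learning of Global Equilibria in Non-Concave Prospect Theoretic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a class of games with prospect theoretic agents, the potential is a collective benefit plus private, non-concave functions of the agents' scalar strategies. Krishnan K.S., Malfoy, Le Cadre and Bušić showed that, under a proximal Polyak–Łojasiewicz (PŁ) inequality with condition number $\kappa$, minorization-maximization (MM) reduces the optimality gap by a factor $\varepsilon$ in $O(\kappa\ln(1/\varepsilon))$ rounds of queries to the agents. This paper shows that there is a computational obstacle to using fewer rounds. We consider $N$ agents, Lipschitz gradients, and a concave (not necessarily quadratic) collective benefit. Let $\kappa$ be large, $\varepsilon$ small, and $N\ge C\ln\kappa\,\ln(\kappa\ln(1/\varepsilon))$. Then every randomized coordinator with first-order access needs either $\Omega(\kappa\ln(1/\varepsilon))$ rounds or $\exp(\Omega(N/\ln\kappa))$ evaluations of the collective benefit. The second alternative cannot be removed, since an exhaustive search needs only $O(\sqrt\kappa\ln(2N)\ln(1/\varepsilon))$ rounds. Under the non-uniform exponential time hypothesis, for each fixed small $\varepsilon$ and arbitrarily large $\kappa$, the same order of rounds is needed by polynomial-time coordinators that receive a program for the collective benefit.

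## 1 Introduction

Prospect theory (PT) [3] describes agents whose value functions are convex over losses and concave over gains. Games between such agents have non-concave potentials. In [1], a coordinator learns a potential maximizing equilibrium by MM, under a proximal PŁ inequality. Every iteration consults each agent's preferences at one point, and multiplies the optimality gap by at most $1-1/\kappa$.

This scheme spends two resources. Consulting the agents is expensive, because they may be human and their preferences are private. Evaluating the collective benefit is cheap, because the coordinator does it alone. It is natural to ask whether more work by the coordinator can reduce the number of consultations.

The model gives reason to expect so. Each private function has a single variable, so the coordinator can tabulate all of them in parallel. Up to logarithmic factors, $\sqrt\kappa$ rounds provide enough information to locate the equilibrium. We show that this information cannot, in general, be used efficiently. Improving on the round count of [1] by more than a constant factor requires work that is exponential in $N/\ln\kappa$.

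### 1.1 Literature Review

MM learning for PT games was introduced for concave potentials in [2], and extended in [1] using the proximal PŁ inequality of [4]. The closest lower bound is due to Yue, Fang and Lin [5]: deterministic methods need $\Omega(\kappa\ln(1/\varepsilon))$ gradients of a PŁ function in high dimension. Their example is a quadratic plus a separable function. Its extension beyond zero-respecting methods, however, uses a rotation that destroys separability. Recent lower bounds treat other PŁ exponents [6], finite sums [7] and minimax problems [8].

These results do not bound the number of rounds when the coordinator may do additional work. If a hard PŁ function is placed in the collective benefit, it is maximized with $O(\kappa\ln(1/\varepsilon))$ evaluations and no rounds at all.

For convex sums of two terms, gradient sliding attains the best number of calls to each term simultaneously [9, 10]. Our results show that this fails for the games of [1]. One method uses about $\kappa$ evaluations, and another uses about $\sqrt\kappa$ rounds, but no method comes close to doing both.

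Our construction draws on several known ideas. Hidden paths give lower bounds for local search [11, 12] and for potential games [13]. Locally constant terms are used to hide random directions in [14]. Our recursive checkpoints follow the pebbling idea of Bennett [15], which also appears in hardness results for equilibria and local search [16, 17]. The counting argument in Section 5 is that of Krajíček, Pudlák and Takeuti [18]. The new step is to make the path depend on the agents' univariate functions, while keeping a global PŁ inequality with only a constant loss in $\kappa$.

Our contributions are the following.

1. We prove that a randomized coordinator needs $\Omega(\kappa\ln(1/\varepsilon))$ rounds or $\exp(\Omega(N/\ln\kappa))$ evaluations, for large $\kappa$, small $\varepsilon$ and $N\ge C\ln\kappa\,\ln(\kappa\ln(1/\varepsilon))$ (Theorem 5). The hard games have a concave, non-quadratic collective benefit, affine rewards, S-shaped value functions and a unique Nash equilibrium.
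2. We extend the bound, for fixed small $\varepsilon$, to polynomial-time coordinators that receive a program for the collective benefit (Theorem 6). The full bound assumes the non-uniform exponential time hypothesis. Using $O(\kappa^{1-\gamma})$ rounds, for any $\gamma>0$, would already imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

An elementary search (Proposition 7) shows that both results need their restriction on the coordinator's work.

## 2 Game Model

We use the model of [1]. Agent $i\in\{1,\dots,N\}$ chooses $x_i$ in a compact interval $\mathcal X_i$, and $\mathcal X\triangleq\prod_i\mathcal X_i$. Its utility is
$$J_i(\mathbf x)=a_i\mathcal J(\mathbf x)+\mathbb E_\sigma[V_i\circ\mathcal R_i(x_i,\xi)].$$
Here $a_i>0$, $\mathcal J$ is the collective benefit, $\mathcal R_i$ is a reward, $V_i$ is an increasing value function, and $\sigma$ is the perceived distribution of the random variable $\xi$.

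### Potential Structure

With $f_i\triangleq a_i^{-1}\mathbb E_\sigma[V_i\circ\mathcal R_i(\cdot,\xi)]$, the game has the weighted potential
$$\Phi(\mathbf x)=\mathcal J(\mathbf x)+\sum_{i=1}^Nf_i(x_i).$$
Let $\mathbf M$ be its set of maximizers, all of which are Nash equilibria. Let $g\triangleq\max_{\mathcal X}\Phi-\Phi$, and
$$\mathcal D_L(\mathbf x)\triangleq2L\max_{\mathbf y\in\mathcal X}\Big(\langle\nabla\Phi(\mathbf x),\mathbf y-\mathbf x\rangle-\tfrac L2\|\mathbf y-\mathbf x\|^2\Big).$$
This quantity is nondecreasing in $L$ [1, Lemma 1].

**Assumption 1.** The function $\mathcal J$ is concave, $\nabla\mathcal J$ and all $f_i'$ are $(L/2)$-Lipschitz, and $\frac12\mathcal D_L\ge\mu g$ on $\mathcal X$.

We write $\mathbb G(N,\kappa)$ for the games that satisfy Assumption 1 with $L/\mu=\kappa\ge1$. We will use the following standard consequence.

**Lemma 1.** Under Assumption 1, $g(\mathbf x)\ge\frac\mu2\operatorname{dist}(\mathbf x,\mathbf M)^2$ on $\mathcal X$.

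*Proof.* Fix $0<a<\sqrt{\mu/2}$, and let $\mathbf y$ minimize $\sqrt g+a\|\cdot-\mathbf x\|$ over $\mathcal X$. If $g(\mathbf y)>0$, optimality gives $\langle\nabla\Phi(\mathbf y),\mathbf y'-\mathbf y\rangle\le2a\sqrt{g(\mathbf y)}\|\mathbf y'-\mathbf y\|$ for all $\mathbf y'\in\mathcal X$. Then $\mathcal D_L(\mathbf y)\le4a^2g(\mathbf y)<2\mu g(\mathbf y)$, a contradiction. Hence $\mathbf y\in\mathbf M$ and $a\|\mathbf y-\mathbf x\|\le\sqrt{g(\mathbf x)}$. Let $a\to\sqrt{\mu/2}$. ∎

### Rounds and Evaluations

The coordinator is given $\mathcal X$, $L$, $\mu$, a point $\mathbf x(0)$, and a bound $\Delta\ge g(\mathbf x(0))$. It must output an *$\varepsilon$-solution*, that is, a point $\mathbf x\in\mathcal X$ with $g(\mathbf x)\le\varepsilon\Delta$.

**Definition 1.** In a *round*, the coordinator sends a point $t_i\in\mathcal X_i$ to each agent $i$, and receives $f_i(t_i)$ and $f_i'(t_i)$. In an *evaluation*, it chooses $\mathbf x\in\mathcal X$, and receives $\mathcal J(\mathbf x)$ and $\nabla\mathcal J(\mathbf x)$. These operations may be randomized, adaptive, and interleaved in any order.

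The MM step of [1] from $\mathbf y$ maximizes $\mathcal J(\mathbf x)+\sum_i\underline f_i(x_i|y_i)$, where
$$\underline f_i(t|y)\triangleq f_i(y)+f_i'(y)(t-y)-\tfrac L4(t-y)^2 .\tag{1}$$
It takes one round, and multiplies $g$ by at most $1-1/\kappa$ [1, Theorem 2]. The proof of that theorem gives the same factor for a single projected gradient step on the minorizer. Thus $\lceil\kappa\ln(1/\varepsilon)\rceil$ rounds and as many evaluations suffice.

Below, $C$ and $c$ denote positive absolute constants whose values may change between occurrences. We write $\Pi_A$ for the projection onto $A$.

## 3 A Family of Hard Games

To climb the potential, one has to find a sequence of *keys*, each a vertex of a high-dimensional cube. An *informed* key is indicated only by the agents' preferences. A *checkpoint* key is indicated by $\mathcal J$, but only at points that exhibit certain earlier keys. A checkpoint replaces a whole block of earlier keys, which allows the agents to be reused.

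### 3.1 One Stage

**Groups and positions.** Fix $H\ge2$ and $T\triangleq2^H$. Divide the agents into $2H+2$ nonempty groups, named by the letters $\mathsf u,\mathsf a_1,\mathsf b_1,\dots,\mathsf a_H,\mathsf b_H,\mathsf e$. Let $n$ be the size of group $\mathsf u$. Define the words
$$w_0=\mathsf u,\qquad w_h=w_{h-1}\,\mathsf a_h\,w_{h-1}\,\mathsf b_h,\qquad w=w_H\,\mathsf e .$$
The word $w$ has $S=3T-1$ positions. The $T$ positions with letter $\mathsf u$ are called informed, and the others are checkpoints. The height and the radius of a position $s$ are determined by its letter.

| Letter | Height $h(s)$ | Radius $\rho_s$ |
|---|---|---|
| $\mathsf u$ | $0$ | $1$ |
| $\mathsf a_h,\ \mathsf b_h$ | $h$ | $(3/2)^h$ |
| $\mathsf e$ | $H+1$ | $T$ |

We also set $\rho_{S+1}=T$. For $\mathbf z\in\mathbb R^N$, let $\mathbf z^{[s]}$ be its subvector in the group of position $s$, and $\mathbf z^{\mathsf u}$ its subvector in group $\mathsf u$.

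**The tree.** Arrange the positions in a binary search tree. The root of a subword is its leftmost position of largest radius, and the parts on either side form the two subtrees. The empty subword between positions $s-1$ and $s$ is *leaf* $s$, for $1\le s\le S+1$. A *guard* of a leaf is a node at which the path from the root to that leaf turns right.

The nonempty subwords that arise are $w$ and copies of $w_h$ and $w_{h-1}\mathsf b_h$. This gives the following properties.

- **(T1)** No letter occurs twice on a downward path. The radii of the nodes strictly below $s$ on such a path sum to at most $6\rho_s$.
- **(T2)** For $s\le S$, leaf $s$ lies in the left subtree of node $s$. The children of an informed node $s$ are the leaves $s$ and $s+1$. The only ancestor of leaf $S+1$ is the root $S$.
- **(T3)** Every position $t<s$ is a guard of leaf $s$, or lies in the left subtree of a guard that is a checkpoint.
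- **(T4)** If $I$ is the subword with root $s$, then $\sum_{t\in I}(\rho_t+\rho_{t+1})\le C2^{h(s)}$.

For (T4), note that the radii in $w_h$ sum to $2^h\big(1+2\sum_{i=1}^h(3/4)^i\big)\le7\cdot2^h$. The letter that follows a copy of $w_h$ has radius at most $2^{h+1}$.

**Keys.** Attach to position $s$ an axis-parallel cube $\Gamma_s$ in the coordinates of its group, with vertices at distance $30\rho_s$ from its centre. For a checkpoint, the centre is $0$. If $s$ is informed and is preceded by $i$ informed positions, the centre is $\pi_s\mathbf 1/\sqrt n$, where $\pi_s\triangleq200(T+i)$. The key $\mathbf k_s$ is an arbitrary vertex of $\Gamma_s$. Put
$$d_s(\mathbf z)\triangleq\|\mathbf z^{[s]}-\mathbf k_s\|/\rho_s .$$
Let $\mathbf z^*$ equal $\mathbf k_S$ in group $\mathsf e$ and zero elsewhere, so that $\|\mathbf z^*\|=30T$.

**Functions at the leaves.** Define boxes $A_s\subset\mathbb R^N$, group by group.

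- If $s$ is informed, the factor in group $\mathsf u$ is $\Gamma_s$.
- If $s$ is a checkpoint, the factor in its own group is $\{\mathbf k_s\}$. The factor in group $\mathsf u$ is the cube of the last informed position before $s$.
- In both cases, every other factor is the cube of that group centred at $0$.

Finally, $A_{S+1}\triangleq\{\mathbf z^*\}$. Note that $A_s$ does not depend on any key when $s$ is informed.

All these boxes lie within distance $CT$ of the origin. The Hausdorff distance between $A_s$ and $A_{s+1}$ is at most $C(\rho_s+\rho_{s+1})$. Let $\theta(d)=d^2/2$ for $d\le1$ and $\theta(d)=d-\frac12$ for $d\ge1$, and define
$$K_s(\mathbf z)\triangleq C_0\sum_{t<s}(\rho_t+\rho_{t+1})-\theta(\operatorname{dist}(\mathbf z,A_s)).$$
This function is concave. Its gradient $(\Pi_{A_s}\mathbf z-\mathbf z)/\max\{1,\operatorname{dist}(\mathbf z,A_s)\}$ is $1$-Lipschitz and has norm at most $1$.

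Fix two nonincreasing $C^2$ piecewise polynomials $\chi,\psi$ on $[0,\infty)$, as follows.

- $\chi=1$ on $[0,1]$, and $\chi=0$ on $[2,\infty)$.
- $\psi$ is constant on $[0,\frac12]$, $\psi'\le-2$ on $[1,2]$, and $\psi=0$ on $[3,\infty)$.

Choose the absolute constant $C_0$ so large that, everywhere,
$$6\psi(0)\rho_s\le K_{s+1}-K_s\le C(\rho_s+\rho_{s+1}).\tag{2}$$

**Functions at the nodes.** Assign $K_s$ to leaf $s$. If the left and right children of node $s$ carry the functions $F_s^-$ and $F_s^+$, assign to $s$ the function
$$F_s\triangleq\rho_s\psi(d_s)+(1-\chi(d_s))F_s^-+\chi(d_s)F_s^+ .\tag{3}$$
The *stage function* is $W\triangleq F_S$.

**Lemma 2.** The following hold for every choice of keys and group sizes.

1. $\nabla W$ is $C$-Lipschitz, $\|\nabla W\|\le CT$, $|W(\mathbf z)|\le\|\mathbf z\|+CT$, and $\langle\mathbf z,\nabla W(\mathbf z)\rangle\le-\|\mathbf z\|+CT$.
2. On the ball $\|\mathbf z-\mathbf z^*\|\le T/2$, $W$ equals a constant minus $\theta(\|\mathbf z-\mathbf z^*\|)$.
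3. If $\|\mathbf z-\mathbf z^*\|\ge1$, then either $\|\nabla W(\mathbf z)\|\ge1$, or there are an informed position $s$ and $\lambda\ge0$ with $\|\mathbf z^{\mathsf u}-\mathbf k_s\|>2$ and
$$\nabla_{\mathsf u}W(\mathbf z)=\Pi_{\Gamma_s}\mathbf z^{\mathsf u}-\mathbf z^{\mathsf u}+\lambda(\mathbf k_s-\mathbf z^{\mathsf u}).\tag{4}$$

*Proof.* Given $\mathbf z$, descend the tree at random, turning right at node $t$ with probability $\chi(d_t(\mathbf z))$. By (3), $F_s$ is the expectation of $\sum_{t\text{ visited}}\rho_t\psi(d_t)+K_{\text{leaf}}$ for the descent started at $s$. By (T1) and (2),
$$F_s^-\le K_s+6\psi(0)\rho_s\le K_{s+1}\le F_s^+ .$$
Using also (T4), we obtain
$$0\le F_s^+-F_s^-\le C2^{h(s)}.\tag{5}$$
Differentiating (3) gives
$$\nabla F_s=\mathbf v_s+(1-\chi(d_s))\nabla F_s^-+\chi(d_s)\nabla F_s^+,\tag{6}$$
where $\mathbf v_s\triangleq\big(\rho_s\psi'(d_s)+(F_s^+-F_s^-)\chi'(d_s)\big)\nabla d_s$.

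The vector $\mathbf v_s$ is supported in the group of $s$, where by (5) it is a nonnegative multiple of $\mathbf k_s-\mathbf z^{[s]}$. It vanishes if $d_s\ge3$. Its norm is always at most $C2^{h(s)}/\rho_s$, and is at least $2$ if $1\le d_s\le2$. Unrolling (6),
$$\nabla W=\mathbb E\Big[\sum_{t\text{ visited}}\mathbf v_t+\nabla K_{\text{leaf}}\Big].\tag{7}$$

*Part 1.* A path contains at most two nodes of each height, so (6) gives $\|\nabla F_s\|\le C(4/3)^{h(s)}$. In particular $\|\nabla W\|\le CT$.

In any dimension, $\chi(d_s)$ and $\psi(d_s)$ have gradients of norm at most $C/\rho_s$ and Hessians of norm at most $C/\rho_s^2$. By (5) and (6), the Lipschitz constant of $\nabla F_s$ exceeds the larger of those of its children by at most
$$C\Big(\frac1{\rho_s}+\frac{2^{h(s)}}{\rho_s^2}+\frac{(4/3)^{h(s)}}{\rho_s}\Big)\le C\,(8/9)^{h(s)}.$$
These increments have a bounded sum along any path, so $\nabla W$ is $C$-Lipschitz.

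The bound on $|W|$ follows from (T1) and (T4). For the last inequality, concavity gives $\langle\mathbf z,\nabla K_s(\mathbf z)\rangle\le K_s(\mathbf z)-K_s(0)\le-\|\mathbf z\|+CT$. If $\mathbf v_t\ne0$, then $\|\mathbf z^{[t]}\|\le33\rho_t$ for a checkpoint, and $\|\mathbf z^{[t]}\|\le CT$ for an informed node. Hence $\langle\mathbf z,\mathbf v_t\rangle$ is at most $C2^{h(t)}$ and $CT$, respectively. The sum along a path is at most $CT$, and (7) applies.

*Part 2.* On this ball $d_S\le\frac12$, so $W=T\psi(0)+K_{S+1}$.

*Part 3.* Descend from the root, turning right when $d_t<1$ and left when $d_t>2$.

Suppose that we stop at a node $s$ with $1\le d_s\le2$. The random descent visits $s$ with probability one, and by (T1) it visits no other node of the same group. By (7), the component of $\nabla W$ in that group has norm at least $2-1=1$.

Otherwise we reach a leaf $s$, and $\nabla W=\sum_t\mathbf v_t+\nabla K_s$, where $t$ runs over the ancestors of the leaf. By (T1), (T2) and the definition of $A_s$, the key of each ancestor lies in the corresponding factor of $A_s$. Let $\mathbf p=\Pi_{A_s}\mathbf z-\mathbf z$. The projection inequality gives $\langle\mathbf v_t,\mathbf p\rangle\ge0$ for each ancestor. If $\|\mathbf p\|\ge1$, it follows that $\langle\nabla W,\mathbf p\rangle\ge\|\mathbf p\|$, and so $\|\nabla W\|\ge1$.

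If $\|\mathbf p\|<1$, then $s\le S$ by hypothesis. We turned left at node $s$, so $\|\mathbf z^{[s]}-\mathbf k_s\|>2$. Since $\|\mathbf p\|<1$, this forces $s$ to be informed. Then $\nabla K_s=\mathbf p$, and $s$ is the only ancestor in group $\mathsf u$, which gives (4). ∎

### 3.2 Nesting the Stages and Adding the Preferences

Take $P\ge1$ stage functions $W_1,\dots,W_P$ on the same groups, with keys $\mathbf k_{j,s}$ and end points $\mathbf z_j^*$. Put $W_0(\mathbf z)=-2\|\mathbf z\|^2/T$, $\mathbf z_0^*=0$, and $W_{P+1}(\mathbf z)=-\theta(\|\mathbf z\|)$. By Lemma 2, there is an absolute constant $0<\delta\le10^{-3}$ such that
$$\langle\mathbf z,\nabla W_j(\mathbf z)\rangle\le-\|\mathbf z\|/2\qquad\text{for }j\ge1,\ \|\mathbf z\|\ge T/(4\delta).\tag{8}$$

Let $G_{P+1}\triangleq W_{P+1}$. For $j=P,\dots,0$, let $\chi_j(\mathbf z)\triangleq\chi(4\|\mathbf z-\mathbf z_j^*\|/T)$ and
$$G_j(\mathbf z)\triangleq(1-\chi_j(\mathbf z))W_j(\mathbf z)+\chi_j(\mathbf z)\Big[C_1T+\delta^2G_{j+1}\Big(\frac{\mathbf z-\mathbf z_j^*}\delta\Big)\Big].\tag{9}$$
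The two terms are mixed only on the *annulus* $T/4\le\|\mathbf z-\mathbf z_j^*\|\le T/2$. Near the annulus, the argument of $G_{j+1}$ has norm larger than $31T$, so $G_{j+1}$ coincides with $W_{j+1}$ there. We choose the absolute constant $C_1$ so that, on the annulus, the bracket exceeds $W_j$ by an amount between $0$ and $CT$.

Next, fix a $C^2$ piecewise polynomial $\varphi$, supported in $[-99,99]$, with $\varphi(\tau)=-(\tau-30)^2/2$ on $[-30,30]$. For an agent $i$ in group $\mathsf u$ and an informed position $s$, let $\epsilon_{j,s,i}\in\{\pm1\}$ be the sign of coordinate $i$ of $\mathbf k_{j,s}$, relative to the centre of $\Gamma_s$. Define
$$\omega_i(t)\triangleq\eta\sum_{j=1}^P\ \sum_{s\text{ informed}}\frac{\delta^{2j}}n\,\varphi\Big(\epsilon_{j,s,i}\big(\sqrt n\,t/\delta^j-\pi_s\big)\Big).\tag{10}$$
For the other agents, $\omega_i\triangleq0$.

The term $(j,s)$ is supported in the *cell* $\delta^j[\pi_s-99,\pi_s+99]/\sqrt n$. The cells are disjoint, lie in $(0,T)$, and do not depend on the keys. Hence $|\omega_i''|\le C\eta$ and $|\omega_i'(t)|\le C\eta|t|/T$. We fix an absolute constant $0<\eta\le\delta^2$ so small that
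$$|\omega_i''|\le\delta^2,\qquad|\omega_i'(t)|\le\delta^2|t|/T.\tag{11}$$
All fixed constants and polynomial coefficients are taken to be rational. The potential is
$$\Phi(\mathbf x)\triangleq G_0(\mathbf x)+\sum_i\omega_i(x_i),\qquad\mathcal X\triangleq[-T,T]^N .$$

Define local coordinates by $\mathbf x^{(0)}=\mathbf x$ and $\mathbf x^{(j+1)}=(\mathbf x^{(j)}-\mathbf z_j^*)/\delta$. The *depth* of $\mathbf x$ is the least $j\le P$ with $\|\mathbf x^{(j)}-\mathbf z_j^*\|\ge T/4$, or $P+1$ if there is no such $j$.

**Lemma 3.** There are absolute constants $L,C_2,C_3$ such that, for all keys, $\Phi$ is the potential of a game that satisfies Assumption 1 with $\mu=L/(C_2T)$. The game has affine rewards, S-shaped value functions and a unique Nash equilibrium. The functions $\mathcal J-G_0$ and $f_i-\omega_i$ do not depend on the keys. Moreover, $g(0)\le C_3T$, and $g\ge cT\delta^{2P}$ at every point of depth at most $P$.

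*Proof. Smoothness.* Near a point of depth $j$, the function $G_0$ equals a constant plus $\delta^{2j}G_j(\mathbf x^{(j)})$. This rescaling preserves the Lipschitz constant of a gradient. Outside the annulus, $G_j=W_j$ near $\mathbf x^{(j)}$. Near the annulus, the two functions mixed in (9) have $C$-Lipschitz gradients, and their values and gradients are bounded by $CT$. Also $\|\nabla\chi_j\|\le C/T$ and $\|\nabla^2\chi_j\|\le C/T^2$. Hence $\nabla G_0$ is locally, and therefore globally, $\Lambda$-Lipschitz for an absolute constant $\Lambda\ge1$.

*The game.* Let $q(t)=\Lambda((t+2T)^2-9T^2)$, and put
$$\mathcal J(\mathbf x)=G_0(\mathbf x)-\sum_iq(x_i),\qquad f_i=\omega_i+q,\qquad L=6\Lambda .$$
Then $\mathcal J$ is concave, and the Lipschitz conditions of Assumption 1 hold. Each $f_i$ is convex and increasing on $[-T,T]$, with $f_i(T)=0$. Take $a_i=1$, $\mathcal R_i(x_i,\xi)=x_i-T$, and $V_i(r)=f_i(r+T)$ on $[-2T,0]$. Extend $V_i$ along its tangent to the left, and by $V_i(r)=-V_i(-r)$ for $r>0$. It is increasing, convex over losses and concave over gains.

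*Values.* If $\|\mathbf x^{(P+1)}\|\le T$, backward induction gives $\|\mathbf x^{(j)}\|\le31T$ and $\|\mathbf x^{(j)}-\mathbf z_j^*\|\le31\delta T<T/4$ for all $j\le P$. Such a point has depth $P+1$. This applies in particular to the point $\mathbf x^*$ whose last local coordinate is $0$.

Let $\mathbf x$ have depth $j\ge1$, and put $\mathbf z=\mathbf x^{(j)}$, so that $\|\mathbf z\|<T/(4\delta)$. The end points vanish in group $\mathsf u$, and hence $\mathbf x^{\mathsf u}=\delta^j\mathbf z^{\mathsf u}$. On the open set of points of depth at least $j$,
$$\Phi=\text{const}+\delta^{2j}\big(G_j+\Omega_j\big)(\mathbf x^{(j)}),\qquad\Omega_j(\mathbf z)\triangleq\delta^{-2j}\sum_i\omega_i(\delta^jz_i).$$
By (11),
$$\|\nabla\Omega_j(\mathbf z)\|\le\delta^2\|\mathbf z\|/T\le\delta/4.\tag{12}$$

Let $B_j$ be the maximum of $|G_j|$ on the ball of radius $T/(2\delta)$ about the origin. Then $B_{P+1}\le CT$, and (9) gives $B_j\le CT+\delta^2B_{j+1}$. So $B_j\le CT$ for all $j$. Together with (11) and (12), this yields
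$$\Phi(\mathbf x^*)-\Phi(\mathbf x)\le CT\nu(\mathbf x)^2,\qquad
\nu(\mathbf x)\triangleq\begin{cases}\delta\|\mathbf x\|/(2T),&\text{at depth }0,\\ \eta\delta^j,&\text{at depth }1\le j\le P,\\ \frac12\delta^{P+1}\min\{1,\|\mathbf z\|\},&\text{at depth }P+1.\end{cases}\tag{13}$$
At depth $0$ we used $\|\mathbf x\|\ge T/4$. At depth $P+1$ we used $\theta(\|\mathbf z\|)+|\Omega_{P+1}(\mathbf z)|\le CT\min\{1,\|\mathbf z\|\}^2$.

*Slopes.* We claim that at every $\mathbf x\ne\mathbf x^*$, the derivative of $\Phi$ in some unit direction is at least $\nu(\mathbf x)$.

First consider $G_j$ on its annulus, in the direction of $\mathbf z_j^*$. The derivative of $W_j$ is at least $1$. The derivative of the bracket in (9) is at least $\delta/2$, by (8). The weight $\chi_j$ does not decrease, and the bracket is at least $W_j$. So the derivative of $G_j$ is at least $\delta/2$.

At depth $0$, it follows that the derivative of $G_0$ towards the origin is at least $\delta\|\mathbf x\|/T$, both on and outside the annulus. The claim follows from (11).

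At depth $P+1$, we have $\|\nabla W_{P+1}(\mathbf z)\|=\min\{1,\|\mathbf z\|\}$, and the claim follows from (12).

Now let $1\le j\le P$. If $\mathbf z$ is in the annulus, or if it is outside and $\|\nabla W_j(\mathbf z)\|\ge1$, then (12) gives $\|\nabla(G_j+\Omega_j)(\mathbf z)\|\ge\delta/4\ge\eta$.

By Lemma 2, the remaining case is (4). Write $\mathbf k=\mathbf k_{j,s}$ and $\mathbf y=\Pi_{\Gamma_s}\mathbf z^{\mathsf u}$. For each agent $i$ of group $\mathsf u$, (10) and (11) give
$$|\partial_i\Omega_j(\mathbf z)-\eta(k_i-y_i)|\le\delta^2|y_i-z_i| .$$
The number $y_i$ lies between $z_i$ and $k_i$. Therefore, by (4),
$$|\partial_i(W_j+\Omega_j)(\mathbf z)|\ge(1-\delta^2)|y_i-z_i|+\eta|k_i-y_i|\ge\eta|k_i-z_i| .$$
The gradient thus has norm at least $2\eta$. Returning to the coordinates $\mathbf x$ multiplies gradients by $\delta^j$, which proves the claim.

*The PŁ inequality.* A step of length $\nu(\mathbf x)$ in the direction just found stays in $\mathcal X$. Indeed, at depth $0$ it moves part of the way to the origin. At the other depths, $\|\mathbf x\|<T/4$ and $\nu\le1$. Hence $\mathcal D_L\ge\mathcal D_1\ge\nu^2$.

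It follows that $\mathbf x^*$ is the only stationary point of $\Phi$ on $\mathcal X$. It is therefore the maximizer and the only Nash equilibrium. By (13), $g\le CT\,\mathcal D_L$, which is the required inequality.

The origin has depth at least $1$, so (13) gives $g(0)\le C_3T$. A point of depth at most $P$ has $\|\mathbf x^{(P+1)}\|>T$, that is, $\|\mathbf x-\mathbf x^*\|>T\delta^{P+1}$. Lemma 1 gives $g\ge cT\delta^{2P}$ there. ∎

**Choice of parameters.** Given a large $\kappa$ and a small $\varepsilon$, let $T$ be the largest power of two with $C_2T\le\kappa$. Put $\mu=L/\kappa$, $\mathbf x(0)=0$ and $\Delta=C_3T$. Let $P$ be the largest integer for which the last bound of Lemma 3 exceeds $\varepsilon\Delta$. The game then belongs to $\mathbb G(N,\kappa)$, and
$$\text{every $\varepsilon$-solution has depth }P+1,\qquad M\triangleq TP=\Theta(\kappa\ln(1/\varepsilon)).\tag{14}$$
There are $M$ informed keys, and fewer than $2M$ checkpoint keys.

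## 4 Lower Bound with Oracle Access to the Collective Benefit

We first describe what an evaluation can reveal. A *test* of the key $\mathbf k_{j,s}$ takes a vector $\mathbf y$. It returns the key if $\|\mathbf y-\mathbf k_{j,s}\|\le3\rho_s$, and returns "no" otherwise. A *lookup* returns the key unconditionally.

In a group of size $n'$, a coordinate of $\mathbf y$ on the wrong side of the centre of $\Gamma_s$ contributes at least $900\rho_s^2/n'$ to the squared distance. A test can therefore succeed only if at most $1\%$ of the signs are wrong. For a fixed $\mathbf y$ and a uniformly random key, Hoeffding's inequality gives
$$\Pr[\text{the test succeeds}]\le e^{-2(0.49)^2n'}\le e^{-n'/4}.\tag{15}$$

**Lemma 4.** There is a procedure that computes $\mathcal J(\mathbf x)$ and $\nabla\mathcal J(\mathbf x)$, and accesses the keys only through tests and lookups, with the following properties.

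1. Each key is tested at most once.
2. Only checkpoint keys are looked up. The key $\mathbf k_{j,s}$ is looked up only after successful tests of all guards of leaf $s$ in stage $j$.
3. If $\mathbf x$ has depth $P+1$, the test of $\mathbf k_{j,S}$ succeeds for every $j$.

*Proof.* Starting with $j=1$, traverse the tree of stage $j$ at the point $\mathbf z=\mathbf x^{(j)}$. At node $s$, test its key with $\mathbf z^{[s]}$. If the answer is "no", then $F_s=F_s^-$ near $\mathbf z$, and only the left child is visited. Otherwise the key is known, and both children are visited.

At leaf $s$, the function $K_s$ involves no key if $s$ is informed. If $s$ is a checkpoint, it involves only $\mathbf k_{j,s}$, which we look up. Leaf $S+1$ involves only $\mathbf k_{j,S}$, which has already been returned by a test.

If the test at the root fails, then $G_j=W_j$ near $\mathbf z$, and no later stage is needed. Otherwise $\mathbf z_j^*$ is known, and we continue with $\mathbf x^{(j+1)}$. The three properties follow from this description. ∎

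**Theorem 5 (Rounds or exponential work).** There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $0<\varepsilon\le c$ and $N\ge C\ln\kappa\,\ln(\kappa\ln(1/\varepsilon))$. Suppose that a randomized coordinator uses at most $R$ rounds and $Q$ evaluations, and finds an $\varepsilon$-solution of every game in $\mathbb G(N,\kappa)$ with probability at least $1/2$. Then
$$R\ge c\,\kappa\ln(1/\varepsilon)\qquad\text{or}\qquad Q\ge\exp(cN/\ln\kappa).$$
The same holds with $bR$ in place of $R$ if each agent instead replies in each round with $b$ bits, computed in any way from $f_i$, random bits and the messages it has received.

*Proof.* Use the games of Section 3. Give every group $n=\lfloor N/(2H+2)\rfloor$ agents, and put the remaining agents in group $\mathsf e$. Choose all keys independently and uniformly. The coordinator's input does not depend on them.

By (10), the pair $(f_i(t),f_i'(t))$ is determined by $t$ and at most one sign $\epsilon_{j,s,i}$. The first statement is therefore a case of the second, with $b=1$. The agents outside group $\mathsf u$ have fixed functions, so their replies can be simulated by the coordinator.

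Fix all random bits of the coordinator and the agents. Treat the output as one more evaluation, and carry out all evaluations by the procedure of Lemma 4. Call a key *found* once a test of it has succeeded. Suppose that
$$bR\le M/8,\qquad Q+1\le e^{n/8}.\tag{16}$$
We show that the probability of success is less than $1/2$.

*Step 1: checkpoints are not guessed.* Let $\mathcal E$ be the event that some checkpoint key is found before it has been looked up. Fix such a key, and condition on all the others. Until it is found or looked up, the run agrees with the run in which all its tests return "no". That run, stopped at the first lookup, does not depend on the key, because the functions $f_i$ do not. By (15) and a union bound,
$$\Pr[\mathcal E]\le2M(Q+1)e^{-n/4}\le2Me^{-n/8}.$$

*Step 2: no informed key can be skipped.* Suppose that $\mathcal E$ does not occur. We show by induction on $s$ that, when $\mathbf k_{j,s}$ is looked up, every $\mathbf k_{j,t}$ with $t<s$ has been found. This holds for the guards of leaf $s$, by Lemma 4. By (T3), any other $t<s$ precedes a guard $t'<s$ that is a checkpoint. The key of $t'$ has been found, so it was looked up earlier, and the induction hypothesis applies to it.

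By (14) and Lemma 4, a successful run finds every $\mathbf k_{j,S}$. Outside $\mathcal E$, it has looked up these keys, and so it finds all $M$ informed keys.

*Step 3: the replies are too short.* Condition on the checkpoint keys. Fix a string of $nbR$ bits, and use it in place of the replies of group $\mathsf u$, keeping the limits of $R$ rounds and $Q$ evaluations. Also fix, for each informed key, the index of the evaluation in which it is to be found for the first time. There are $2^{nbR}(Q+1)^M$ such choices.

For each choice, consider the run that answers "no" to all tests of a key before its prescribed evaluation, without consulting that key. In this run, each informed key is first consulted with a vector that depends only on previously consulted keys. By (15), all $M$ prescribed tests take place and succeed with probability at most $e^{-nM/4}$.

If the true run finds all informed keys, it coincides with one of these runs. By (16), this has probability at most
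$$2^{nbR}\big((Q+1)e^{-n/4}\big)^M\le(2/e)^{nM/8}.$$

The probability of success is thus at most $2Me^{-n/8}+(2/e)^{nM/8}$. This is less than $1/2$, by the assumption on $N$. The bound remains true after averaging over the random bits, so one of the inequalities in (16) must fail. The result follows from (14) and $n\ge cN/\ln\kappa$. ∎

The theorem places no restriction on the form of the updates. It covers momentum, minorizers that use all past replies, and injected noise. For fixed $\varepsilon$, the bound on $Q$ exceeds every polynomial in $N$ and $\kappa$ already when $N\ge\ln^3\kappa$.

## 5 Lower Bound with an Explicit Collective Benefit

The collective benefit is common to all agents, so the coordinator may know a formula for it. We now show that the barrier remains, under standard complexity assumptions.

**Definition 2.** A game is *explicit* if the coordinator's input also contains a program that computes $\mathcal J$ and $\nabla\mathcal J$ at a rational point to $p$ bits. Its running time is bounded by a fixed, sufficiently large polynomial in $N$, $p$, and the lengths of the program and of the point. The agents answer rational queries to the precision requested.

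The *non-uniform exponential time hypothesis* (cf. [19]) states that, for some $\gamma_0>0$, 3-SAT on $m$ variables has no circuits of size $O(2^{\gamma_0m})$. We use two published results.

- **Codes** [20]. For every $k$, there is a binary code with $k$ message bits and length at most $Ck$, with polynomial-time algorithms for encoding and for correcting a $1\%$ fraction of errors.
- **Isolation** [21]. A randomized polynomial-time map sends a Boolean circuit with $m$ inputs to a circuit on the same inputs, whose satisfying assignments form a subset of the original ones. If the original is satisfiable, then with probability $\Omega(1/m)$ exactly one assignment remains.

**Theorem 6.** Fix $0<\varepsilon\le c$. Suppose that a randomized coordinator finds an $\varepsilon$-solution of every explicit game in $\mathbb G(N,\kappa)$ with probability at least $1/2$, in time polynomial in $N$, $\kappa$ and the input length. Let $R(\kappa)$ be the largest number of rounds that it uses when $N$ and the input length are at most $\kappa^3$.

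1. If $R(\kappa)=O(\kappa^{1-\gamma})$ for some $\gamma>0$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
2. Under the non-uniform exponential time hypothesis, $R(\kappa)\ge c'\kappa\ln(1/\varepsilon)$ for arbitrarily large $\kappa$, where $c'>0$ depends only on $\gamma_0$.

*Proof.* Let $U$ be the set of circuits with $m$ inputs and description length $\ell\ge m$ that have exactly one satisfying assignment. Call that assignment the *witness*. Let $T\ge\ell$ be a power of two, let $\kappa=C_2T$, and choose $P$ and $M$ as in (14).

*Step 1: a game from $M$ circuits.* Given a set $\Sigma\subseteq U$ of size $M$, assign its members to the informed pairs $(j,s)$ in lexicographic order. We specify each key by its signs relative to the centre of its cube.

- An informed key is the codeword of the witness of its circuit.
- A checkpoint key $\mathbf k_{j,s}$ is the codeword of the list of witnesses at the informed pairs $(j,t)$ with $t<s$, padded with zeros to $Tm$ bits.

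The group sizes are the lengths of these codes. Thus $n\le Cm$ and $N\le CHTm$, and Lemma 3 applies.

The procedure of Lemma 4 can be run from the circuits alone. To perform a test, decode the signs of $\mathbf y$, and check that the decoded assignments satisfy the relevant circuits. If they do, they are the witnesses, so the key can be computed and compared with $\mathbf y$. If they do not, more than $1\%$ of the signs are wrong, and the answer is "no".

A lookup of $\mathbf k_{j,s}$ takes place only when the keys of all guards of leaf $s$ are known. By (T3), these keys encode all the witnesses needed to compute $\mathbf k_{j,s}$.

The remaining operations in (3) and (9) are arithmetic, projections onto boxes and square roots, and take polynomial time to $p$ bits. So the game is explicit, and its program has length $O(M\ell)$ and can be written down from $\Sigma$. For large $\ell$, both $N$ and the input length are at most $\kappa^3$.

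*Step 2: one witness comes almost for free.* Let $\beta\triangleq\lfloor nR(\kappa)/M\rfloor$. In any run, group $\mathsf u$ receives at most $nR(\kappa)$ queries. Hence there is a circuit $D\in\Sigma$ whose cells receive at most $\beta$ of them. Given the random bits and the witnesses of $\Sigma\setminus\{D\}$, the run can be reproduced by guessing at most $\beta$ signs. If the run is successful, then by (14) and Lemma 4 its output yields every $\mathbf k_{j,S}$, and hence the witness of $D$.

Say that a set $\Sigma'$ of $M-1$ circuits, with its witnesses and a random string, *helps* $D\notin\Sigma'$ if trying all $2^\beta$ guesses on $\Sigma'\cup\{D\}$ produces the witness of $D$. Each trial is cut off at the polynomial time bound.

*Step 3: counting.* We follow [18]. Let $U'\subseteq U$ have size $u\ge2M$. By averaging, some random string is successful for at least half of the $M$-subsets of $U'$. With this string, some $(M-1)$-subset helps at least
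$$\frac12\binom uM\Big/\binom u{M-1}=\frac{u-M+1}{2M}\ge\frac u{4M}$$
members of $U'$. Starting from $U'=U$, record this subset, its witnesses and the string, remove the members that it helps, and repeat. Since $|U|\le2^\ell$, fewer than $2M$ circuits remain after $O(M\ell)$ repetitions. Record their witnesses too.

With this advice, a circuit of size $2^\beta\operatorname{poly}(\kappa)$ finds the witness of every member of $U$.

To decide satisfiability, apply the isolation map polynomially many times, pad the results to a common length $\ell$, and check the assignments that this circuit returns. A union bound over the inputs allows the random choices to be fixed. Thus satisfiability has circuits of size $2^\beta\operatorname{poly}(\kappa)$, where $\ell$ is polynomial in the instance length.

For part 1, take $T$ of order $\max\{\ell,\ell^{2/\gamma}\}$. Then $nR(\kappa)/M=O(\ell\kappa^{-\gamma})\to0$. So $\beta=0$ for large $\ell$, and the circuits have polynomial size.

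For part 2, take $T$ of order $\ell$. If $R(\kappa)<c'\kappa\ln(1/\varepsilon)$ for all large $\kappa$, then (14) gives $\beta\le Cc'm$, with $C$ absolute. For $c'=\gamma_0/(2C)$, 3-SAT would have circuits of size $2^{\gamma_0m/2}\operatorname{poly}(m)$, a contradiction. ∎

## 6 Acceleration with Exponential Work

It remains to check that the restriction on work is necessary. The argument is elementary. It combines grid refinement for separable problems, as in [22], with envelopes of quadratic bounds, as in [23].

**Proposition 7.** For $\varepsilon\le1/2$, a deterministic coordinator finds an $\varepsilon$-solution of every game in $\mathbb G(N,\kappa)$ with $O(\sqrt\kappa\ln(2N)\ln(1/\varepsilon))$ rounds and at most $(C\kappa)^{N/2}\lceil\log_2(1/\varepsilon)\rceil$ evaluations.

*Proof.* It suffices to pass from a point $\mathbf y$ with $g(\mathbf y)\le\Delta$ to a point with gap at most $\Delta/2$. Let $r=\sqrt{2\Delta/\mu}$ and $\zeta=(12\kappa)^{-1/2}$. By Lemma 1, some maximizer $\mathbf x^*$ lies within distance $r$ of $\mathbf y$.

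Choose $Z_i\subset\mathcal X_i$ such that every $t\in\mathcal X_i$ with $|t-y_i|\le2r$ lies within $\zeta\max\{|t-y_i|,r/\sqrt N\}$ of $Z_i$. A grid that is uniform up to distance $r/\sqrt N$, and geometric beyond, does this with $O(\zeta^{-1}\ln(2N))$ points. Query these sets in parallel, and use (1) to form the minorizer
$$\phi(\mathbf x)=\mathcal J(\mathbf x)+\sum_i\max_{t\in Z_i}\underline f_i(x_i|t).$$
For $\|\mathbf x-\mathbf y\|\le2r$, it satisfies
$$0\le\Phi(\mathbf x)-\phi(\mathbf x)\le\tfrac L2\sum_i\operatorname{dist}(x_i,Z_i)^2\le\tfrac52L\zeta^2r^2 .$$

Project the lattice $\mathbf y+(\zeta r/\sqrt N)\mathbb Z^N$ onto $\mathcal X$, and let $Y$ consist of the resulting points within distance $2r$ of $\mathbf y$. Each comes from a lattice point within distance $3r$, so a volume comparison gives $|Y|\le(C/\zeta)^N$.

Some $\mathbf x'\in Y$ lies within $\zeta r$ of $\mathbf x^*$, and agrees with it wherever $x_i^*$ is an end point of $\mathcal X_i$. Then $\langle\nabla\Phi(\mathbf x^*),\mathbf x'-\mathbf x^*\rangle=0$, and hence $g(\mathbf x')\le\frac12L\zeta^2r^2$. The maximizer of $\phi$ over $Y$ therefore has gap at most $3L\zeta^2r^2=\Delta/2$. ∎

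For example, take $N=\lceil\kappa\rceil$ and a fixed small $\varepsilon$. Then $O(\sqrt\kappa\ln\kappa)$ rounds determine an $\varepsilon$-solution. Yet a coordinator that uses $o(\kappa)$ rounds needs $\exp(\Omega(\kappa/\ln\kappa))$ evaluations, whereas with $O(\kappa)$ rounds it needs only $O(\kappa)$.

## 7 Conclusion

We asked whether a coordinator can replace queries to prospect theoretic agents by its own computation. For concave collective benefits with Lipschitz gradients, and in the parameter range of Theorem 5, the round count of [1] is optimal up to a constant unless the coordinator makes $\exp(\Omega(N/\ln\kappa))$ evaluations. Under the complexity assumptions of Theorem 6, a program for the collective benefit does not remove the barrier.

Two questions remain open. The hard collective benefits are not quadratic, so an efficient acceleration may exist for the quadratic case used in the ADMM analysis of [1]. Also, for fixed $\varepsilon$ and when $\ln N=o(\sqrt\kappa)$, our bounds place the logarithm of the number of evaluations needed for acceleration only between the orders $N/\ln\kappa$ and $N\ln\kappa$.
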